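# The Price of Commitment for Divisible Cloud Jobs under Power Caps and Peak Charges

Claude

*Autonomous unpublished manuscript*

Online cloud auctions fix a job's entire schedule when the job arrives. We determine how much peak power this commitment costs when jobs are divisible, have hard deadlines, and must all be served. Suppose that the jobs fit, in hindsight, under a known uniform cap over $T$ slots. The least factor by which a committed algorithm must be allowed to exceed the cap is exactly
$$R(T)=\min_{k=0,1,2,\dots}\left\{\frac k2+\frac{T}{2^k}\right\},$$
which equals $1+\frac12\log_2T$ when $T$ is a power of two. A deterministic, truthful posted-price mechanism attains this factor. Its price rises in steps of half the cap, whereas every continuous, strictly increasing price of a slot's load has factor at least $\ln T$. When the optimal peak is unknown, the optimal competitive ratio is $\frac12\log_2T+O(\sqrt{\log T})$. With randomization, the same leading term is optimal for indivisible jobs of vanishing relative power that occupy $T^{o(1)}$ slots each.

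CCS Concepts: • **Theory of computation → Online algorithms**; **Algorithmic mechanism design**

Additional Key Words and Phrases: Demand response, peak charge, posted prices, load balancing

## 1 INTRODUCTION

The highest power draw of a data center matters for two reasons. Emergency demand response (EDR) caps its consumption in each time slot, and its electricity bill contains a charge proportional to the peak. Batch jobs help with both, since they can run anywhere between their arrival and their deadline.

Zhou, Li, and Wu (2018) design online auctions for this setting. Their auctions price each slot by an exponential function of its load and immediately give each accepted job its cheapest schedule. That schedule is never revised. This design raises a question: *how much higher must the peak be because schedules are promised on arrival, and are such prices the best way to choose them?*

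To isolate commitment from admission control, we require every job to be served by a hard deadline. Jobs are divisible except in Section 5.3. The problem is then online load balancing, with slots as machines and with an interval of machines eligible for each job. For arbitrary eligible sets the optimal ratio is $H_T=1+\frac12+\dots+\frac1T\approx\ln T$. It is attained by water-filling, which is the allocation that smooth prices induce. For the related problem of maximizing the number of served requests, intervals are known to be no easier than arbitrary sets.

We show that intervals are easier for the peak, and we determine by how much.

- **Known cap.** For a uniform cap, the optimal factor is exactly $R(T)$ for every $T$, with or without randomization (Theorems 4.1 and 4.5). The upper bound extends to time-varying caps. Smooth prices are asymptotically worse by a factor of $2\ln2\approx1.39$.
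- **Unknown optimal peak.** A deterministic algorithm is $\left(\frac12\log_2T+O(\sqrt{\log T})\right)$-competitive, and its leading constant is optimal (Theorem 5.3).
- **Indivisible jobs.** A randomized algorithm attains the same leading constant for small jobs that each need $T^{o(1)}$ distinct slots (Theorem 5.4).

The mechanism makes prices coarse, so that many slots tie, and it splits demand equally between the earliest and the latest cheapest slot. A job whose window leaves a congested interval then places as much load outside that interval as inside it. Consequently, the excess load on a congested interval halves with every price step.

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 treat known caps and peak charges, respectively. Section 6 compares the guarantees numerically, and Section 7 concludes.

## 2 RELATED WORK

Zhou et al. (2018) maximize social welfare under EDR caps and peak charges, allowing rejection and soft deadlines. Sun et al. (2020) maximize the value of electric vehicle charging with schedules fixed on arrival. Neither asks for the least peak at which all requests can be served. Without commitment, that problem is understood for divisible jobs. Earliest-deadline-first meets any feasible known cap, and Bansal et al. (2007) obtain the optimal deterministic ratio $\mathrm e$ when the optimal peak is unknown.

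Azar et al. (1995) study online assignment with arbitrary eligible sets. They obtain ratios of about $\log_2T$ for deterministic algorithms and $\ln T$ for randomized ones. Our analysis borrows their method of cutting the load into layers and bounding the load above each layer. For divisible jobs, Banerjee et al. (2026) show that water-filling is minimax optimal for a broad class of objectives when eligible sets are arbitrary.

Bar-Noy et al. (2001) obtain constant ratios when all eligible intervals share an endpoint, and a logarithmic lower bound for general intervals. Lee et al. (2013) survey such eligibility constraints. Our lower bound is the familiar halving construction, with its first round adjusted for $T$ that is not a power of two. Our contribution is the upper bounds. We know of no earlier algorithm for general intervals whose leading term is below $\ln T$.

Feng et al. (2026) prove that interval neighborhoods do not improve the ratio $1-1/\mathrm e$ for online matching. For intervals of equal length, their FLIP algorithm does better by choosing at random between earliest-feasible and latest-feasible assignment. Our tie-breaking mixes the same two rules. We apply them within each price step, to intervals of any length and for a different objective.

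## 3 SYSTEM MODEL

Time consists of the slots $[T]=\{1,\dots,T\}$, with $T\ge2$. There are $I$ jobs. Job $i$ has arrival time $t_i$, deadline $d_i$, and energy demand $a_i>0$. Its *window* is $W_i=\{t_i,\dots,d_i\}$. A schedule divides $a_i$ arbitrarily among the slots of $W_i$. The load $e(t)$ is the total amount assigned to slot $t$, and the *peak* is $\max_te(t)$.

A *committed* algorithm fixes each job's schedule before seeing the next job, even if both arrive in the same slot. Our lower bounds present jobs in nondecreasing order of $t_i$. Our upper bounds hold for every order. A randomized algorithm is measured by its expected peak on an input fixed in advance.

For $A\subseteq[T]$, let $a(A)$ be the total demand of the jobs with $W_i\subseteq A$. We write $x^+=\max\{x,0\}$.

### 3.1 The Power Cap Model

Caps $E_t>0$ are announced in advance. An input is *feasible* if some offline schedule has $e(t)\le E_t$ for all $t$. Every feasible input satisfies
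$$a(A)\le\sum_{t\in A}E_t\qquad\text{for all }A\subseteq[T].\tag{1}$$

*Definition 3.1 (Headroom).* For a uniform cap $E_t=E$, an algorithm has *headroom* $c$ if its peak is at most $cE$ on every feasible input.

Thus a data center with a hard limit of $cE$ can promise service to every input that fits under $E$ in hindsight.

For statements about incentives, user $i$ values the completion of its job within $W_i$ at no less than $La_i$, where $L>0$ is known. It values every other outcome at zero, and its utility is its value minus its payment. A mechanism is *truthful* if no user gains by misreporting its demand or window, or by submitting late.

### 3.2 The Peak Charge Model

Here no cap is announced. Let $OPT$ be the least peak of an offline schedule. By the max-flow min-cut theorem,
$$OPT=\max\{a(J)/|J| : J\subseteq[T]\text{ a nonempty interval}\}.\tag{2}$$
An algorithm is *$c$-competitive* if its peak is at most $c\cdot OPT$ on every input. When all jobs are served and the volume price is constant, the peak charge is the only term of social welfare that depends on the schedule.

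## 4 ONLINE MECHANISM DESIGN UNDER KNOWN CAPS

### 4.1 The Headroom Minimization Problem

For real $x\ge1$, let $R(x)=\min_k\{k/2+x2^{-k}\}$, where $k$ ranges over the nonnegative integers. If $2^n\le x\le2^{n+1}$, the minimum is attained at $k=n+1$. Hence $R$ is the linear interpolation of $1+\frac12\log_2x$ between powers of two.

**Theorem 4.1.** *For every committed algorithm, deterministic or randomized, there is an input with $OPT=1$ on which the expected peak is at least $R(T)$. This holds even if the algorithm is told that $OPT=1$.*

*Proof.* Start with $J=[T]$ and repeat the following round while $|J|>1$. Let $p$ be the largest power of two smaller than $|J|$. Release a job with window $J$ and demand $|J|-p$. Then replace $J$ by its first $p$ slots or its last $p$ slots, whichever set has the larger expected load. When $|J|=1$, release a final job with window $J$ and demand $1$.

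The input depends only on expectations, so it can be fixed in advance. The windows are nested, so arrival times are nondecreasing. Offline, each round's job fills the slots discarded in that round, and the final job fills the remaining slot. Thus $OPT=1$.

Let $2^n<T\le2^{n+1}$. In each round the two candidate sets cover $J$, so the chosen one holds at least half of its expected load. After the first round, the expected average load on $J$ is therefore at least $(T-2^n)/2^{n+1}$. Each of the next $n$ rounds halves $J$ and raises this average by at least $1/2$. The final job adds $1$. The total is $(n+1)/2+T/2^{n+1}=R(T)$. □

Smooth prices do not attain this bound.

**Proposition 4.2.** *Suppose that the marginal price in every slot is the same continuous, strictly increasing function of that slot's load, and that each job receives its cheapest schedule. Then some input with $OPT=1$ has peak $H_T$.*

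*Proof.* For $j=1,\dots,T$, release a job of demand $1$ with window $\{j,\dots,T\}$. Placing job $j$ in slot $j$ shows that $OPT=1$. By induction, all slots in the window of job $j$ have equal load when it arrives. Its bill is then symmetric and strictly convex, so it spreads evenly. Slot $T$ receives $\sum_j1/(T-j+1)=H_T$. □

The exponential price function of Zhou et al. (2018) has this form for infinitesimal bids, one server, one resource, and equal volume prices. Their auction may also reject bids, so the proposition does not concern their welfare guarantee.

### 4.2 Online Mechanism Design

Give each slot a *step* $\Delta_t>0$. The *level* of slot $t$ is $\lfloor e(t)/\Delta_t\rfloor$. Fix any prices $0<\pi_0<\pi_1<\dots<L$. Energy in a slot of level $k$ costs $\pi_k$ per unit, until the load reaches $(k+1)\Delta_t$.

**ALGORITHM 1:** The Scheduling Algorithm $A_{core}$

**Input:** window $W$, demand $a$, steps $\{\Delta_t\}$, loads $\{e(t)\}$

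While $a>0$:

1. Let $k$ be the lowest level in $W$.
2. Let $u$ and $v$ be the first and last slots of level $k$ in $W$. They may coincide.
3. Choose the largest $x\le a/2$ such that adding $x$ to slot $u$ and $x$ to slot $v$ keeps $e(u)\le(k+1)\Delta_u$ and $e(v)\le(k+1)\Delta_v$. If $u=v$, that slot receives $2x$.
4. Assign these amounts, charge $2x\pi_k$, and decrease $a$ by $2x$.

**ALGORITHM 2:** The Online Mechanism $A_{cap}$

1. Set $\Delta_t=E_t/2$ and $e(t)=0$ for all $t$.
2. Run $A_{core}$ on each arriving job.

We call one iteration of $A_{core}$ a *piece of level $k$*, with *ends* $u$ and $v$. Such a piece adds load only between the heights $k\Delta_t$ and $(k+1)\Delta_t$. When it is placed, every slot in its window has level at least $k$.

### 4.3 Theoretical Analysis

**(i) Correctness, Running Time, and Truthfulness.**

**Theorem 4.3.** *$A_{cap}$ serves every job within its window and is truthful. It uses at most $I+\sum_t2e(t)/E_t$ pieces, where $e$ is the final load, and each piece takes $O(T)$ arithmetic operations.*

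*Proof.* Each piece either completes a job or raises the level of a slot. This proves termination and the bound on the number of pieces. All assignments lie within the job's window.

Marginal prices within a slot are nondecreasing, and $A_{core}$ always buys at the lowest remaining price. A truthful user therefore pays the least possible bill for $a_i$ units in $W_i$. This bill is below $La_i$, so its utility is positive. Loads never decrease, so waiting cannot lower this least bill. A deviation that obtains $a_i$ units in $W_i$ thus costs at least as much, and any other deviation has utility at most zero. □

On feasible inputs, Theorem 4.5 below makes the number of pieces polynomial. For a uniform cap it is $I+O(T\log T)$.

**(ii) Headroom.**

The key lemma compares the load above two consecutive steps. For use in Section 5, it allows an arbitrary initial load $e^-$. For an interval $J$, define
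$$X_k(J)=\sum_{t\in J}(e(t)-k\Delta_t)^+,$$
and define $X_k^-(J)$ in the same way from $e^-$.

**Lemma 4.4 (Doubling).** *Starting from the load $e^-$, run $A_{core}$ with fixed steps on jobs that are feasible for the caps $2\Delta_t$. Let $e$ be the resulting load and let $k\ge1$ be an integer. Let $J$ be a maximal interval on which $e(t)\ge k\Delta_t$, and let $J'\supseteq J$ be the maximal interval on which $e(t)\ge(k-1)\Delta_t$. Then*
$$X_{k-1}(J')\ \ge\ 2X_k(J)-X^-_{k-1}(J).$$

*Proof.* Write $\Delta(J)=\sum_{t\in J}\Delta_t$. The quantity $X_{k-1}(J)$ consists of $X^-_{k-1}(J)$ together with the amounts placed in $J$ by pieces of level at least $k-1$. Of these amounts, let $x_{in}$ come from pieces whose window lies in $J$, and let $x_{cross}$ come from the others. Then
$$X_{k-1}(J)=X_k(J)+\Delta(J)=X^-_{k-1}(J)+x_{in}+x_{cross}.\tag{3}$$
By Equation (1), $x_{in}\le2\Delta(J)$.

Consider a piece that contributes to $x_{cross}$. Its window is an interval that meets $J$ and is not contained in $J$. It therefore contains a slot $z\notin J$ adjacent to $J$. By maximality of $J$, slot $z$ never reaches level $k$. So the piece has level exactly $k-1$, and $z$ had level exactly $k-1$ when the piece was placed.

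The ends of the piece consequently satisfy $u\le z\le v$, so they cannot both lie in $J$. One end lies in $J$, and the other receives the same amount outside $J$. The whole window has level at least $k-1$, so that other end lies in $J'\setminus J$. Summing over these pieces gives
$$X_{k-1}(J')\ge X_{k-1}(J)+x_{cross}.$$
By Equation (3), the right side equals $2X_k(J)+2\Delta(J)-x_{in}-X^-_{k-1}(J)$. The bound on $x_{in}$ completes the proof. □

**Theorem 4.5.** *On every feasible input of divisible jobs, $A_{cap}$ satisfies*
$$e(t)\le E_t\cdot R\!\left(\frac{\sum_{s\in[T]}E_s}{E_t}\right)\qquad\text{for all }t.$$
*For a uniform cap its headroom is $R(T)$, and no deterministic or randomized committed algorithm has smaller headroom.*

*Proof.* Fix $t$ and an integer $k\ge0$. We claim that
$$e(t)\le kE_t/2+2^{-k}\sum_sE_s.$$
This is immediate if $e(t)<k\Delta_t$. Otherwise, for $0\le j\le k$, let $J_j$ be the maximal interval containing $t$ whose slots have level at least $j$. Then $J_0=[T]$. Applying Lemma 4.4 $k$ times with $e^-=0$ gives
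$$e(t)-k\Delta_t\le X_k(J_k)\le2^{-k}X_0([T])\le2^{-k}\sum_sE_s.$$
The last step holds because $X_0([T])$ is the total demand. Minimizing over $k$ proves the upper bound. Theorem 4.1, scaled by $E$, proves optimality. □

## 5 ONLINE SCHEDULING WITH PEAK CHARGES

We now remove the knowledge of the cap. The usual method guesses the optimum and restarts whenever the guess doubles. This loses a constant factor, which would erase the gain over $\ln T$. We instead increase the step slowly and keep all existing load.

### 5.1 Online Algorithm Design

**ALGORITHM 3:** The Online Algorithm $A_{peak}$

**Input:** an integer $m\ge1$, with $\epsilon=1/m$

On the arrival of job $i$:

1. Compute the optimal peak $OPT_i$ of jobs $1,\dots,i$ by Equation (2).
2. Let $\Delta$ be the smallest integer power of $1+\epsilon$ with $2\Delta\ge OPT_i$.
3. Run $A_{core}$ on the current loads with $\Delta_t=\Delta$ for all $t$.

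The step never decreases. A *phase* is a maximal sequence of jobs that use the same step.

### 5.2 Theoretical Analysis

Lemma 4.4 applies within each phase, with an error term for the load of earlier phases. Lemma 5.1 bounds this term, and Lemma 5.2 shows that its relative size decays geometrically with the level.

All loads below are measured after a job has been fully scheduled. For $\alpha\ge0$, an *$\alpha$-run* is a maximal interval on which $e(t)\ge\alpha$. Define
$$X(J,\alpha)=\sum_{t\in J}(e(t)-\alpha)^+,\qquad G(\alpha)=\max\{X(J,\alpha):J\text{ is an }\alpha\text{-run}\},$$
with $G(\alpha)=0$ if there is no $\alpha$-run. The function $G$ is nonincreasing, and the peak is at most $\alpha+G(\alpha)$.

**Lemma 5.1.** *Suppose that all steps used so far are at most $1$ and that the jobs so far have optimal peak at most $2$. For every interval $J$, integer $q\ge0$, and $\alpha\ge2q+1$,*
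$$X(J,\alpha)\le2(2/3)^q|J|+2G(\alpha-2q-1).$$

*Proof.* Put $\beta=\alpha-2q-1$ and let $K$ be a $\beta$-run. For $\gamma\ge\beta+1$, let
$$A_\gamma=\{t\in K:e(t)\ge\gamma-1\}.$$

Consider a piece that adds load above height $\gamma$ to a slot of $K$. Its step is at most $1$, so every slot of its window already has load at least $\gamma-1\ge\beta$. The window is an interval that meets $K$. It therefore lies in $K$, and hence in $A_\gamma$. Equation (1) now gives $X(K,\gamma)\le2|A_\gamma|$. It follows that
$$X(K,\gamma-2)\ge X(K,\gamma)+|A_\gamma|\ge\tfrac32X(K,\gamma).$$
Apply this inequality $q$ times, starting at $\gamma=\alpha$, and then use $X(K,\beta+1)\le2|K|$. We obtain $X(K,\alpha)\le2(2/3)^q|K|$.

The $\beta$-runs contained in $J$ thus contribute at most $2(2/3)^q|J|$ to $X(J,\alpha)$. At most two other $\beta$-runs meet $J$, and each contributes at most $G(\beta)$. Slots outside all $\beta$-runs contribute nothing. □

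Define $q_k=\lfloor k/(10m)\rfloor$, $g_0=2$, and $g_k=\rho_kg_{k-1}$ for $k\ge1$, where
$$\rho_k=\begin{cases}1,&q_k<7,\\[2pt] \frac12+2(2/3)^{q_k},&q_k\ge7.\end{cases}$$
Note that $\rho_k\le2/3$ whenever $q_k\ge7$.

**Lemma 5.2.** *After every job, the current step $\Delta$ satisfies $G(k\Delta)\le\Delta Tg_k$ for all integers $k\ge0$.*

*Proof.* We use induction on the jobs and, for each job, induction on $k$. Rescale energy so that the current step is $1$. Then $G(0)$ is the total demand, which is at most $2T$. Since $G$ is nonincreasing, the claim holds whenever $q_k<7$.

Let $q=q_k\ge7$. We may assume that a $k$-run exists, and we let $J$ be one that attains $G(k)$. A minus superscript refers to the end of the preceding phase, with $e^-=0$ in the first phase. Lemma 4.4 gives
$$2G(k)\le G(k-1)+X^-(J,k-1).\tag{4}$$
In the first phase the last term is zero, and the claim follows from $\rho_k\ge1/2$.

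In a later phase, $\Delta^-\le1/(1+\epsilon)$. Since $k\ge10q$, Lemma 5.1 applies to $e^-$ with $\alpha=k-1$, and yields
$$X^-(J,k-1)\le2(2/3)^q|J|+2G^-(k-2q-2).\tag{5}$$
For the first term, the induction on $k$ gives
$$|J|\le X(J,k-1)\le G(k-1)\le Tg_{k-1}.$$
For the second term, $\epsilon k\ge10q$ and $\epsilon\le1$ imply
$$\frac{k-2q-2}{\Delta^-}\ge(1+\epsilon)(k-2q-2)\ge k+6q-4\ge k+q.$$
The induction on jobs therefore gives
$$G^-(k-2q-2)\le G^-\big((k+q)\Delta^-\big)\le Tg_{k+q}\le(2/3)^qTg_{k-1}.$$
Substituting into Equations (4) and (5),
$$2G(k)\le\big(1+4(2/3)^q\big)Tg_{k-1}=2Tg_k.\qquad\square$$

**Theorem 5.3.** *For divisible jobs, $A_{peak}$ has competitive ratio at most*
$$\tfrac12(1+1/m)(\log_2T+81m+3).$$
*With $m=\lceil\sqrt{\log_2T}\rceil$, this is $\frac12\log_2T+O(\sqrt{\log T})$. Every committed algorithm has ratio at least $R(T)\ge\frac12\log_2T$.*

*Proof.* Each value of $q_j$ occurs for at most $10m$ indices $j$. Hence, for every $k$,
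$$\log_2(2^kg_k)\le1+70m+10m\sum_{q\ge7}\log_2\big(1+4(2/3)^q\big)\le1+81m,$$
because the sum is at most $12(2/3)^7/\ln2<1.1$.

Take $k=\lceil\log_2T\rceil+81m+1$, so that $Tg_k\le1$. By Lemma 5.2, the peak is at most $k\Delta+G(k\Delta)\le(k+1)\Delta$. The choice of the step gives $\Delta<(1+\epsilon)OPT/2$, which proves the upper bound. The lower bound is Theorem 4.1. □

The proof also bounds every level by $k+1$. With the stated choice of $m$, each job therefore needs $O(T\log T)$ pieces.

### 5.3 Indivisible Jobs

In the bidding language of Zhou et al. (2018), a job occupies several slots, not necessarily consecutive, at a fixed rate. We consider its version with one resource and hard deadlines. Job $i$ must receive $w_i\le|W_i|$ distinct slots of $W_i$ and draws power $r_i$ in each. In this subsection, $OPT$ is the least peak of such a schedule.

**Theorem 5.4.** *Suppose that $w_i\le w$ for a known integer $w$, and that $r_i\le\delta\cdot OPT$ for some $0<\delta\le1$. A randomized committed algorithm, which needs neither $OPT$ nor $\delta$, has competitive ratio*
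$$\left(\tfrac12+O(\sqrt\delta)\right)\log_2T+O\!\left(\sqrt{\log T}+\log w\right).$$
*If $\delta=o(1)$ and $w=T^{o(1)}$, the optimal randomized ratio is therefore $(\frac12+o(1))\log_2T$.*

*Proof.* Let $n=\lceil\log_2T\rceil$. Cut the horizon into blocks of $w$ consecutive slots, leaving fewer than $w$ slots over at the end. Call a job *wide* if its window contains at least $n$ whole blocks, and *narrow* otherwise. For the analysis, normalize $OPT=1$.

*Wide jobs.* Run $A_{peak}$ with blocks in place of slots, using $m=\lceil\sqrt{\log_2T}\rceil$. Job $i$ has demand $r_iw_i$, and its window consists of the whole blocks in $W_i$. Choose a block with probability proportional to the job's fractional allocation. Then choose a uniformly random set of $w_i$ slots in that block. The fractional computation ignores these random choices.

An interval of $b$ blocks that contains a job's block window has $b\ge n$. The original windows of all such jobs lie within $(b+2)w$ slots. By Equation (2), the block instance has optimal peak at most $(1+2/n)w$. The expected load of a slot is the fractional load of its block divided by $w$. By Theorem 5.3, it is at most $\frac12\log_2T+O(\sqrt{\log T})$.

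*Narrow jobs.* Choose a uniformly random set of $w_i$ slots in $W_i$. In expectation this is the average-rate rule of Yao et al. (1995). Fix a slot $t$ and consider the jobs with $t\in W_i$ and $2^j\le|W_i|<2^{j+1}$. Their windows lie within $2^{j+2}$ slots, so their total energy is at most $2^{j+2}$. They contribute at most $4$ to the expected load of $t$. Narrow windows have length below $(n+1)w$, so all narrow jobs together contribute $O(1+\log n+\log w)$.

*Concentration.* Every slot now has expected load at most
$$M=\tfrac12\log_2T+O\!\left(\sqrt{\log T}+\log w\right).$$
Its load is a sum of independent variables in $[0,\delta]$. Put $\theta=\delta^{-1/2}$. Convexity and the inequality $\exp(x)-1\le x+x^2$ on $[0,1]$ give
$$\mathbb E\exp(\theta e(t))\le\exp\!\left(M\,\frac{\exp(\theta\delta)-1}{\delta}\right)\le\exp\big(\theta(1+\sqrt\delta)M\big).$$
By Jensen's inequality,
$$\mathbb E\max_te(t)\le\frac1\theta\ln\sum_t\mathbb E\exp(\theta e(t))\le(1+\sqrt\delta)M+\sqrt\delta\ln T.$$

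For the lower bound, all demands in Theorem 4.1 are integers. Split each into jobs with $w_i=1$ and $r_i=1/\lceil1/\delta\rceil$. The proof of that theorem is unchanged. □

## 6 PERFORMANCE COMPARISON

Table 1 evaluates Theorem 4.5 and Proposition 4.2 for a known uniform cap. The entries are worst-case factors computed from the formulas, and they make no claim about typical workloads.

Table 1. Headroom of Step Prices and Smooth Prices

| Horizon | $T$ | $A_{cap}$: exactly $R(T)$ | Smooth prices: at least $H_T$ | $1-R(T)/H_T$ |
|---|---|---|---|---|
| One day, hourly slots | 24 | 3.250 | 3.776 | 13.9% |
| 18 hours, 5-minute slots | 216 | 4.844 | 5.955 | 18.7% |
| 30 days, 5-minute slots | 8640 | 7.527 | 9.641 | 21.9% |

The reduction tends to $1-1/(2\ln2)\approx27.9\%$. The improvements in Section 5 are only asymptotic. Their lower-order terms are not optimized, and at the horizons in Table 1 the bound of Theorem 5.3 exceeds $H_T$.

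## 7 CONCLUSION

For divisible jobs with hard deadlines and a known uniform cap, committing to schedules on arrival costs exactly a factor of $R(T)$ in peak power. A step tariff with ties split between the earliest and latest cheapest slots attains this factor, while a smooth price of each slot's load does not. The leading term $\frac12\log_2T$ persists when the optimal peak is unknown, and for small indivisible jobs of subpolynomial length.

Two questions remain open here: whether the additive $O(\sqrt{\log T})$ term can be reduced to $O(1)$, and whether the leading constant changes when jobs may occupy polynomially many slots.
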